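# Pinned Down: A Sharp Threshold for Weak Pinning of Gaussian Interfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian interface that is rewarded for touching height zero may or may not localize. Every positive reward localizes the free field, while the one-dimensional bi-Laplacian field needs a reward above a critical value. Existing proofs are tied to these particular interactions and do not say what separates the two behaviors. We give a geometry-free criterion for localization in terms of ridge leverage scores. Under this criterion, the pinned covariance is dominated in the Loewner order by the covariance of a massive field. In particular, every positive reward localizes a stationary field whose spectral density lies in $L^\beta$ for some $\beta>1/3$, and the exponent $1/3$ is optimal. We then classify the interactions $(-\Delta)^s$ on $\mathbb Z^d$ for all $s>0$ and $d\ge1$. The critical reward vanishes exactly when $s<3d/2$ or $(d,s)=(1,3/2)$. The variance is bounded above the critical reward and unbounded below it. For $d/2<s<3d/2$, we also determine the critical exponents of the free energy and the variance.

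## 1 Introduction

Gaussian fields with pinning are basic models of interfaces attracted to a substrate (Velenik, 2006). Given a finite set $\Lambda$, a positive definite matrix $Q$ indexed by $\Lambda$, and a reward $\varepsilon\ge0$, the *pinned field* has law

$$
\mathbb P_\varepsilon(d\varphi)\propto e^{-\varphi^TQ\varphi/2}\prod_{x\in\Lambda}\big(d\varphi_x+\sqrt{2\pi}\,\varepsilon\,\delta_0(d\varphi_x)\big). \tag{1}
$$

The factor $\sqrt{2\pi}$ is a normalization. The main examples restrict $(-\Delta)^s$ to $\Lambda\subset\mathbb Z^d$. The case $s=1$ is the free field, and $s=2$ is the membrane model. Without pinning, the variance diverges with the volume whenever $s\ge d/2$.

The first question about (1) is whether an arbitrarily small reward stops this divergence. Each zero of the field reduces the variance, but zeros are least likely where the variance is large, so the answer depends on $Q$. It has been sought one model at a time, using random walks, renewal theory, or elliptic estimates. To our knowledge, no criterion for general $Q$ has been published, nor has the threshold within the family $(-\Delta)^s$.

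We approach the question through an idea from kernel ridge regression. Rathore et al. (2024) show that sampling rows at a rate above their ridge leverage scores makes the expected projector behave like that of a determinantal point process (DPP). For a Gaussian vector, this says that sufficiently frequent random zeros act on average like a mass term. We prove a version of this principle for the zeros of (1). Table 1 summarizes the consequences, where $\varepsilon_c$ is the reward above which the free energy is positive.

| Work | Interaction | Critical reward | Variance bound |
|---|---|---|---|
| Bolthausen and Velenik (2001) | gradient | $\varepsilon_c=0$ | yes |
| Caravenna and Deuschel (2008) | $s=2$, $d=1$ | $\varepsilon_c>0$ | not compared |
| Sakagawa (2018) | $s=2$, $d\ge2$ | $\varepsilon_c=0$ | no |
| Schweiger (2021) | $s=2$, $d\ge4$ | $\varepsilon_c=0$ | yes |
| Corollary 6 | spectral density in $L^\beta$, $\beta>1/3$ | $\varepsilon_c=0$ | Loewner order |
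| Theorem 7 | all $s$ and $d$ | classified | Loewner order for $\varepsilon>\varepsilon_c$ |

*Table 1: Results on weak pinning.*

### 1.1 Contributions

1. We prove that the pinned covariance is at most $(Q+mI)^{-1}$ under a condition on the diagonal of the resolvent of $Q$ (Theorem 3). No lattice, sign pattern, or finite range is assumed.
2. We show that every positive reward localizes every stationary field with spectral density in $L^\beta$, $\beta>1/3$ (Corollary 6).
3. We determine when $\varepsilon_c=0$ for $(-\Delta)^s$, including on the marginal line $s=3d/2$. We also show that the free energy and the variance have the same critical point, and we compute their exponents for $d/2<s<3d/2$ (Theorem 7).

### 1.2 Our Techniques

**Technical Contribution 1:** *A leverage score comparison that survives infinite volume.* Rathore et al. (2024) embed a DPP sample in an independent sample. This costs a factor $\log^3|\Lambda|$, and our zeros are not independent, so we cannot use their coupling. We keep their comparison and prove it by raising $\varepsilon$ continuously. The inverse covariance then grows at a rate set by a third moment of the field. That moment satisfies a differential inequality whose solutions descend from any initial value in bounded time.

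**Technical Contribution 2:** *The marginal line.* At $s=3d/2$, scaling gives no verdict, and close pairs of zeros decide the outcome. In dimension one their total weight diverges. In higher dimensions, we reveal the zeros from coarse to fine scales and bound the weight of all opportunities to add a zero by a constant per actual zero, plus a boundary term.

### 1.3 Roadmap

Section 2 defines the models, and Section 3 reviews earlier work. Section 4 derives the basic differential inequalities. Section 5 proves the general criterion, and Section 6 treats $(-\Delta)^s$. Appendix A contains deferred proofs.

### 1.4 Notation

$M_S$ is the principal submatrix of $M$ on $S$, and $\preceq$ is the Loewner order. Lattice distances are in $\ell^\infty$, and $\Lambda_N=\{1,\dots,N\}^d$. Unmarked integrals are over $[-\pi,\pi]^d$ with normalized measure. Positive constants $c,C$ may change between occurrences. They depend on the interaction, but not on $\Lambda$ or $\varepsilon$. We write $a\asymp b$ when $cb\le a\le Cb$.

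## 2 Models

### 2.1 The Pinned Set

Let $K=Q^{-1}$. For $B\subseteq\Lambda$, let $G_B$ be the covariance of $N(0,K)$ conditioned to vanish on $B$, and put $g_x=g_x(B)=(G_B)_{xx}$. We use the standard identities

$$
v^TG_Bv=\sup_{u\ne0,\ u|_B=0}\frac{(v^Tu)^2}{u^TQu},\qquad G_BQG_B=G_B, \tag{2}
$$

and, for $x\notin B$ and $S\cap B=\emptyset$,

$$
G_{B\cup x}=G_B-\frac{G_Be_xe_x^TG_B}{g_x},\qquad \det K_{B\cup S}=\det K_B\,\det (G_B)_S. \tag{3}
$$

We also use Jacobi's identity $\det M_S=\det M\,\det(M^{-1})_{S^c}$ and Fischer's inequality $\det M\le\det M_S\det M_{S^c}$ for positive definite $M$.

Expanding the product in (1) shows that the zero set $B$ of $\varphi$ has law

$$
\zeta_\varepsilon(B)=\frac{\varepsilon^{|B|}(\det K_B)^{-1/2}}{Z_\Lambda(\varepsilon)},\qquad Z_\Lambda(\varepsilon)=\sum_{B\subseteq\Lambda}\varepsilon^{|B|}(\det K_B)^{-1/2}.
$$

Given $B$, the field is $N(0,G_B)$. Its covariance is therefore $\Sigma_\varepsilon=\mathbb E_\varepsilon G_B$.

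### 2.2 Stationary and Fractional Fields

For an even integrable function $q\ge0$ on the torus and a finite $\Lambda\subset\mathbb Z^d$, let $T_\Lambda(q)$ be the matrix of the form $\int q|\hat u|^2$ on functions supported in $\Lambda$. The *stationary field with symbol $q$* has $Q=T_\Lambda(q)$, and its spectral density is $1/q$. The *fractional field* has $q=\lambda^s$, where $\lambda(\xi)=\sum_j(2-2\cos\xi_j)\asymp|\xi|^2$. By (2) and Cauchy–Schwarz,

$$
v^T(Q+\mu I)^{-1}v\le\int\frac{|\hat v|^2}{q+\mu}\qquad(\mu\ge0). \tag{4}
$$

Conditioning decreases covariance, so (3) gives $Z_{\Lambda\cup\Lambda'}\le Z_\Lambda Z_{\Lambda'}$ for disjoint sets. Tiling by cubes then shows that the *free energy*

$$
f(\varepsilon)=\lim_N N^{-d}\log Z_{\Lambda_N}(\varepsilon)=\inf_N N^{-d}\log Z_{\Lambda_N}(\varepsilon) \tag{5}
$$

exists. It is nonnegative and nondecreasing. We set

$$
\varepsilon_c=\inf\{\varepsilon:f(\varepsilon)>0\},\qquad \mathsf v(\varepsilon)=\sup_{\Lambda,\,x\in\Lambda}\mathbb E_\varepsilon\varphi_x^2 .
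$$

## 3 Related Work

### 3.1 Pinned Interfaces

Weak pinning localizes gradient fields (Dunlop et al., 1992; Deuschel and Velenik, 2000) and makes their correlations decay exponentially (Ioffe and Velenik, 2000). Bolthausen and Velenik (2001) find the critical behavior using a random walk representation, which is unavailable for general $Q$.

For the membrane, $\varepsilon_c>0$ when $d=1$ (Caravenna and Deuschel, 2008) and $\varepsilon_c=0$ when $d\ge2$ (Sakagawa, 2018). Bolthausen et al. (2017) prove exponential decay for $d\ge5$. Schweiger (2021) treats variance and decay for $d\ge4$, and leaves lower dimensions open. Theorem 7 explains the change between $d=1$ and $d=2$: the line $s=2$ meets the threshold at $d=4/3$.

Several of our tools come from this literature. Positive association of the zeros appears in Bolthausen and Velenik (2001) and Schweiger (2021). Bounding the probability of an empty region by filling it follows Deuschel and Velenik (2000). Inserting a mass to bound a free energy is used by Giacomin and Lacoin (2018).

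### 3.2 Random Projections and Elimination

The expected projector of a DPP is computed by Dereziński et al. (2020). Dereziński and Yang (2024) transfer this formula to uniform sampling after preprocessing, and Rathore et al. (2024) transfer it to ridge leverage score sampling. Matrix inequalities like Lemma 2 occur in stochastic localization (Eldan, 2020) and randomly pivoted Cholesky (Chen et al., 2025). The coarse-to-fine order of Appendix A.2 is the maximin ordering used by Schäfer et al. (2021).

## 4 Key Quantities in the Analysis of Pinning

### 4.1 Projectors and Ridge Leverage Scores

We have $G_B=K^{1/2}(I-\Pi_B)K^{1/2}$, where $\Pi_B$ projects onto the span of $\{K^{1/2}e_x:x\in B\}$. This is the sketch-and-project projector. If $B$ were a DPP with $\Pr(B)=m^{|B|}\det K_B/\det(I+mK)$, then

$$
\mathbb E\,G_B=(Q+mI)^{-1},\qquad \Pr(x\in B)=m\,(Q+mI)^{-1}_{xx}.
$$

The marginal on the right is the $(1/m)$-ridge leverage score of $K$. These formulas supply our target, although the proofs do not invoke them.

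Under $\zeta_\varepsilon$, (3) gives instead

$$
\frac{\zeta_\varepsilon(B\cup x)}{\zeta_\varepsilon(B)}=\frac{\varepsilon}{\sqrt{g_x(B)}}\qquad(x\notin B). \tag{6}
$$

If the variances are about $\sigma^2$, zeros occur at rate $\varepsilon/\sigma$ and the leverage scores are about $m\sigma^2$. We therefore expect a mass $m$ once $\varepsilon\ge Cm\sigma^3$.

### 4.2 One-Step Analysis

The ratio (6) increases with $B$, so $\zeta_\varepsilon$ satisfies the lattice condition. By the FKG inequality (Fortuin et al., 1971), increasing functions of $B$ have nonnegative covariance. This yields a Russo-type inequality of a familiar kind (Grimmett, 2006, Chapter 2).

**Lemma 1.** *If $F$ is nonincreasing in $B$, then for $t>0$,*

$$
-\frac d{dt}\mathbb E_tF\ \ge\ \mathbb E_t\sum_{x\notin B}\frac{F(B)-F(B\cup x)}{t+\sqrt{g_x}} .
$$

*Proof.* We have $t\frac d{dt}\mathbb E_tF=\sum_x\operatorname{Cov}(F,1_{x\in B})$. Given $B\setminus x$, the probability of $x\in B$ is $p_x=t/(t+\sqrt{g_x(B\setminus x)})$. This is increasing in $B$, so $\operatorname{Cov}(F,p_x)\le0$. Hence

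$$
\operatorname{Cov}(F,1_{x\in B})\le\mathbb E_t[F\,(1_{x\in B}-p_x)]=-\mathbb E_t\big[1_{x\notin B}\,p_x\,(F(B)-F(B\cup x))\big],
$$

where the equality follows by conditioning on $B\setminus x$. Sum over $x$ and divide by $t$. ∎

Define

$$
w_x=g_x(t+\sqrt{g_x}),\qquad W(t)=\max_x\mathbb E_tw_x .
$$

**Lemma 2 (Growth of the mass).** *We have $\Sigma_0^{-1}=Q$ and $\frac d{dt}\Sigma_t^{-1}\succeq I/W(t)$.*

*Proof.* The matrix $\Sigma_t$ is invertible because $\zeta_t(\emptyset)>0$. Apply Lemma 1 to $F=v^TG_Bv$. Since $G_Bv$ vanishes on $B$, (3) and Cauchy–Schwarz give

$$
-v^T\Sigma_t'v\ge\sum_x\mathbb E_t\Big[1_{x\notin B}\frac{(G_Bv)_x^2}{w_x}\Big]\ge\sum_x\frac{(\Sigma_tv)_x^2}{\mathbb E_tw_x}\ge\frac{v^T\Sigma_t^2v}{W(t)} .
$$

Conjugate by $\Sigma_t^{-1}$. ∎

## 5 First-Moment Analysis of the Conditional Covariance

Lemma 2 reduces localization to a bound on $\mathbb E_tg_x^{3/2}$. At $t=0$ this moment may diverge with the volume, so the bound must not depend on its initial value.

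### 5.1 Arbitrary Gaussian Vectors

**Theorem 3 (Pinning creates a mass).** *Let $0<\alpha<2/3$, $\gamma=\frac2{3\alpha}-1$, and $C_\alpha=24+192\gamma^{-3}$. Suppose that $m,\sigma>0$ satisfy*

$$
(Q+\mu I)^{-1}_{xx}\le\sigma^2(m/\mu)^\alpha\qquad\text{for all }x\in\Lambda,\ 0<\mu\le m. \tag{7}
$$

*If $\min\{1,\varepsilon/\sigma\}\ge C_\alpha m\sigma^2$, then $\Sigma_\varepsilon\preceq(Q+mI)^{-1}$.*

The last hypothesis asks that the pinning rate exceed the leverage score bound $m\sigma^2$ by a constant factor. Condition (7) propagates this comparison to all smaller masses. The conclusion is domination by the DPP covariance, with no dependence on $|\Lambda|$.

#### 5.1.1 Large Variances Decrease Quickly

**Lemma 4.** *If $y,\mu>0$ and $(Q+\mu I)^{-1}_{xx}\le y/4$, then*

$$
-\frac d{dt}\mathbb E_tg_x^{3/2}\ge\frac{y^{3/2}\,\mathbb P_t(g_x\ge y)^2}{\mu W(t)} .
$$

*Proof.* Let $h=(Q+\mu I)^{-1}e_x$ and $u=G_Be_x$. Then $h^TQh+\mu\|h\|^2\le y/4$ and $u_x=u^TQu=g_x$. Thus

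$$
g_x=h^T(Q+\mu I)u\le\tfrac12\sqrt{yg_x}+\mu h^Tu .
$$

On the event $\mathcal A=\{g_x\ge y\}$, this gives $h^Tu\ge y/(2\mu)$. The vector $h$ is deterministic and $u$ vanishes on $B$. Cauchy–Schwarz over pairs $(B,i)$ therefore yields

$$
\Big(\frac{y\,\mathbb P_t(\mathcal A)}{2\mu}\Big)^2\le\mathbb E_t\Big[1_{\mathcal A}\sum_{i\notin B}\frac{u_i^2}{w_i}\Big]\sum_ih_i^2\,\mathbb E_tw_i\le\mathbb E_t\Big[1_{\mathcal A}\sum_{i\notin B}\frac{u_i^2}{w_i}\Big]\frac{yW(t)}{4\mu}.
$$

By (3), adding $i$ to $B$ decreases $g_x^{3/2}$ by at least $\sqrt{g_x}\,u_i^2/g_i$. Lemma 1 now bounds $-\frac d{dt}\mathbb E_tg_x^{3/2}$ below by $\sqrt y$ times the last expectation. ∎

#### 5.1.2 Proof of Theorem 3

Put $Y_x=g_x/(4\sigma^2)$ and $\nu(t)=\frac12\max_x\mathbb E_tY_x^{3/2}$. This is a maximum of finitely many smooth nonincreasing functions. It is therefore locally Lipschitz, and almost everywhere its derivative is that of a maximizing index $x$.

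Fix such $t$ and $x$, with $t\le\sigma$ and $\nu(t)\ge1$. Jensen's inequality gives

$$
W(t)\le8\sigma^3(2\nu)+4\sigma^3(2\nu)^{2/3}\le24\sigma^3\nu. \tag{8}
$$

Let $b=\frac34+\frac1{2\alpha}=\frac32(1+\frac\gamma2)$ and $M=\sup_{z\ge1}z^b\,\mathbb P_t(Y_x\ge z)$. By (7), Lemma 4 applies with $y=4\sigma^2z$ and $\mu=mz^{-1/\alpha}$ for every $z\ge1$. Hence

$$
-2\nu'\ge\frac{M^2}{mW(t)} .
$$

To bound $M$ below, split the moment at $z_0=\nu^{2/3}\ge1$:

$$
2\nu\le z_0^{3/2}+\frac32M\int_{z_0}^\infty z^{1/2-b}\,dz=\nu+\frac{2M}{\gamma}\nu^{-\gamma/2}.
$$

So $M\ge\frac\gamma2\nu^{1+\gamma/2}$. Combining these estimates,

$$
-\nu'\ge\frac{\gamma^2\nu^{1+\gamma}}{192\,m\sigma^3},\qquad\text{that is,}\qquad(\nu^{-\gamma})'\ge\frac{\gamma^3}{192\,m\sigma^3}.
$$

Set $t_0=192\gamma^{-3}m\sigma^3$ and $t_1=t_0+24m\sigma^3$. By hypothesis, $t_1\le\min\{\sigma,\varepsilon\}$. If $\nu(t_0)>1$, integrating over $[0,t_0]$ gives $\nu(t_0)^{-\gamma}\ge1$, a contradiction.

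Thus $\nu\le1$ on $[t_0,t_1]$, where the first inequality in (8) gives $W\le24\sigma^3$. Integrating Lemma 2 yields $\Sigma_\varepsilon^{-1}\succeq\Sigma_{t_1}^{-1}\succeq Q+mI$. ∎

### 5.2 Stationary Fields

The same comparison controls the free energy. The price of inserting a mass is the square root of the DPP normalizing constant.

**Lemma 5.** *Let $\mu>0$, let $U$ be a cube, and let $\Gamma=T_U(1/(q+\mu))$. Then*

$$
f(\varepsilon)\ge\frac1{|U|}\log\sum_{S\subseteq U}\varepsilon^{|S|}(\det\Gamma_S)^{-1/2}-\frac12\int\log(1+\mu/q).
$$

*Proof.* Jacobi's identity and $Q\preceq Q+\mu I$ give

$$
\det K_B\le\det(I+\mu K)\,\det\big((Q+\mu I)^{-1}\big)_B .
$$

By (4), we have $(Q+\mu I)^{-1}\preceq T_\Lambda(1/(q+\mu))$ and

$$
\log\det(I+\mu K)=\int_0^\mu\operatorname{tr}(Q+\tau I)^{-1}d\tau\le|\Lambda|\int\log(1+\mu/q).
$$

Take for $\Lambda$ a large cube tiled by translates of $U$. Apply Fischer's inequality to the tiles and sum over $B$. ∎

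**Corollary 6 (Spectral criterion).** *Suppose that, for some $A<\infty$ and $0<\alpha<2/3$,*

$$
\int\frac1{q+\mu}\le A\mu^{-\alpha}\qquad\text{for all }\mu>0. \tag{9}
$$

*This holds if $1/q\in L^\beta$ for some $\beta>1/3$. Then $\varepsilon_c=0$, and for every $\varepsilon>0$ there is $m>0$ such that $\Sigma_\varepsilon\preceq(Q+mI)^{-1}$ for all $\Lambda$. For $\varepsilon\le1$ we may take $m=c\,\varepsilon^{2/(2-3\alpha)}$, and*

$$
\mathsf v(\varepsilon)\le C\varepsilon^{-2\alpha/(2-3\alpha)},\qquad f(\varepsilon)\ge c\,\varepsilon^{(2-2\alpha)/(2-3\alpha)} .
$$

*Proof.* For the $L^\beta$ claim, assume $\beta<1$ without loss of generality and use $q+\mu\ge q^\beta\mu^{1-\beta}$.

By monotonicity, it suffices to treat $\varepsilon\le1$. By (4), condition (7) holds with $\sigma^2=Am^{-\alpha}$. The remaining hypothesis of Theorem 3 reads $C_\alpha A^{3/2}m^{1-3\alpha/2}\le\varepsilon$ and $C_\alpha Am^{1-\alpha}\le1$. Both hold for the stated $m$ with $c$ small, and then $\mathsf v\le\sigma^2$.

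Lemma 5, with $|U|=1$ and $\mu=m$, gives

$$
f(\varepsilon)\ge\log\big(1+\varepsilon A^{-1/2}m^{\alpha/2}\big)-\frac{Am^{1-\alpha}}{2(1-\alpha)} .
$$

Both terms have the claimed order in $\varepsilon$. The first dominates for small $c$ because $\alpha/2<1-\alpha$. ∎

The symbol need not be elliptic. For example, the corollary covers $(\lambda-\lambda_0)^2$ for a regular value $\lambda_0$ of $\lambda$, which vanishes on a hypersurface. It also covers $\prod_j(2-2\cos\xi_j)$, which vanishes on every coordinate hyperplane. In both cases any $\beta<1/2$ works.

## 6 Localization of Fractional Fields

**Theorem 7 (Phase diagram).** *Let $q=\lambda^s$, with $s>0$ and $d\ge1$.*

1. *If $s<3d/2$ or $(d,s)=(1,3/2)$, then $\varepsilon_c=0$. In all other cases, $0<\varepsilon_c<\infty$.*
2. *If $\varepsilon>\varepsilon_c$, there is $m>0$ such that $\Sigma_\varepsilon\preceq(Q+mI)^{-1}$ for all $\Lambda$, so $\mathsf v(\varepsilon)<\infty$. If $\varepsilon<\varepsilon_c$, then $\mathsf v(\varepsilon)=\infty$.*
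3. *If $d/2<s<3d/2$, then as $\varepsilon\downarrow0$,*

$$
f(\varepsilon)\asymp\varepsilon^{\frac{2d}{3d-2s}},\qquad\mathsf v(\varepsilon)\asymp\varepsilon^{-\frac{2(2s-d)}{3d-2s}} .
$$

### 6.1 Three Regimes

Write $H=s-d/2$. When $H>0$, splitting the integral at $|\xi|=\mu^{1/(2s)}$ gives the inequality in (9) with $\alpha=H/s$. This exponent is below $2/3$ exactly when $H<d$, which is the regime of Corollary 6. The regimes $H>d$ and $H=d$ need the following three results, proved in Appendix A. Let $\bar B=B\cup(\mathbb Z^d\setminus\Lambda)$.

**Lemma 8 (Variance away from zeros).** *Let $x\notin\bar B$, and let $r\le R$ be the distances from $x$ to the nearest and second nearest points of $\bar B$. Then $g_x\ge cr^{2H}$ and $g_x\ge cr^2R^{2H-2}$.*

**Proposition 9 (Delocalization).** *If $H\ge d$ and $H>1$, then $\log Z_{\Lambda_N}(\varepsilon)\le CN^{d-1}$ for all $\varepsilon\le c$.*

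**Proposition 10 (From free energy to moments).** *If $H>0$ and $f(\varepsilon)>0$, then $\sup_{\Lambda,x}\mathbb E_\varepsilon g_x^{3/2}<\infty$.*

Proposition 9 includes $s=3d/2$ for $d\ge2$, such as the planar tri-Laplacian. These symbols satisfy the inequality in (9) with $\alpha=2/3$, and $1/q\in L^\beta$ for every $\beta<1/3$. Both exponents in Corollary 6 are therefore optimal.

### 6.2 Proof of Theorem 7

*Part 1.* Lemma 5 gives $\varepsilon_c<\infty$. Since $1/q\in L^\beta$ for $\beta<d/(2s)$, Corollary 6 covers $s<3d/2$. Proposition 9 covers all remaining cases except $(d,s)=(1,3/2)$.

In that case, apply Lemma 5 with $|U|=L$ and $\mu=L^{-3}$. The subtracted term is at most $C/L$, and $\Gamma_{xx}\le CL^2$. For $1\le r<L$, splitting the integral at $1/L$ and $1/r$ gives

$$
\Gamma_{xx}-\Gamma_{x,x+r}=\int\frac{1-\cos r\xi}{q+L^{-3}}\le Cr^2\log(eL).
$$

So $\det\Gamma_{\{x,x+r\}}\le CL^2r^2\log(eL)$. Keeping only the pairs $S=\{x,x+r\}$ with $r\le L/2$, we obtain for large $L$

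$$
Lf(\varepsilon)\ge\log\big(c\,\varepsilon^2\sqrt{\log L}\big)-C .
$$

The right side is eventually positive for every $\varepsilon>0$.

*Part 2.* By Corollary 6 we may assume $H\ge d$. Suppose $\varepsilon>\varepsilon_c$, and choose $\varepsilon'\in(\varepsilon_c,\varepsilon)$. Proposition 10 and the monotonicity in Lemma 1 bound $W$ on $[\varepsilon',\varepsilon]$, uniformly in $\Lambda$. Lemma 2 then supplies $m$.

Suppose instead that $0<\varepsilon<\varepsilon'<\varepsilon_c$. The function $\log Z_{\Lambda_N}$ is nonnegative and convex in $\log\varepsilon$, with derivative $\mathbb E_\varepsilon|B|$. Hence

$$
\mathbb E_\varepsilon|B|\,\log(\varepsilon'/\varepsilon)\le\log Z_{\Lambda_N}(\varepsilon')=o(N^d).
$$

For fixed $R$, the expected fraction of sites within distance $R$ of $\bar B$ thus tends to zero. The same is true at $\varepsilon=0$. Lemma 8 gives $\mathsf v(\varepsilon)\ge cR^{2H}$ for every $R$.

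*Part 3.* Corollary 6 with $\alpha=H/s$ gives the lower bound on $f$ and the upper bound on $\mathsf v$.

For the converses, let $\ell=\varepsilon^{-1/(d-H)}$ and $\Lambda=\Lambda_N$. By (6) and Lemma 8, for $R\ge1$,

$$
\mathbb E_\varepsilon|B|=\varepsilon\,\mathbb E_\varepsilon\sum_{x\notin\bar B}g_x^{-1/2}\le C\varepsilon\big(N^dR^{-H}+R^{d-H}\,\mathbb E_\varepsilon|B|+RN^{d-1}\big).
$$

The first term accounts for sites farther than $R$ from $\bar B$. The other two account for the remaining sites, according to whether their nearest point lies in $B$ or outside $\Lambda$.

Take $R=c\ell$ with $c$ small enough to absorb the middle term. This is allowed for small $\varepsilon$, and gives

$$
\limsup_NN^{-d}\,\mathbb E_\varepsilon|B|\le C\ell^{-d}. \tag{10}
$$

Now $\log Z_{\Lambda_N}(\varepsilon)=\int_0^\varepsilon\mathbb E_t|B|\,dt/t$, and $\mathbb E_t|B|\le CtN^d$ because $g_x\ge c$ off $\bar B$. The reverse Fatou lemma and (10) give $f(\varepsilon)\le C\ell^{-d}$.

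Finally, by (10), for small $c'$ and large $N$ at least half the sites are on average farther than $c'\ell$ from $\bar B$. Lemma 8 gives $\mathsf v(\varepsilon)\ge c\ell^{2H}$. ∎

## 7 Conclusion

Comparing the pinning rate with ridge leverage scores gives a localization criterion for arbitrary Gaussian vectors. For $(-\Delta)^s$, it misses only one case with $\varepsilon_c=0$, namely $(d,s)=(1,3/2)$, where pairs of zeros localize the field.

Our bounds control quadratic forms of the covariance and do not give pointwise decay of correlations. We also leave open the behavior at $\varepsilon_c$ when it is positive, and a necessary and sufficient condition for general symbols.

## Appendix A. Deferred Proofs

Throughout, $\mathcal E(u)=\int\lambda^s|\hat u|^2$, and $k>s$ is a fixed integer.

### A.1 Proof of Lemma 8

Let $\psi$ be smooth and supported in $(-1,1)^d$, and let $u(z)=\psi((z-x)/L)$ with $L\ge1$. Then $\|u\|^2\le CL^d$ and $\int\lambda^k|\hat u|^2=\|\nabla^ku\|^2\le CL^{d-2k}$. Hölder's inequality gives $\mathcal E(u)\le CL^{-2H}$, where $C$ depends on $\psi$ only through its $C^k$ norm.

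Fix $\psi$ with $\psi(0)=1$. For $L=r$, the function $u$ vanishes on $\bar B$, so (2) gives the first bound.

For the second, let $y$ be a nearest point of $\bar B$, and choose $j$ with $|x_j-y_j|=r$. The function $\psi((z-x)/R)\,(z_j-y_j)/R$ vanishes on $\bar B$ and has modulus $r/R$ at $x$. It has the above form with $L=R$ and a profile of bounded $C^k$ norm. So (2) gives $g_x\ge c(r/R)^2R^{2H}$. ∎

### A.2 Proof of Proposition 9

*An auxiliary process.* Let $\Lambda=\Lambda_N$ and start from $A=\mathbb Z^d\setminus\Lambda$. In rounds $r=N,N-1,\dots,1$, scan $\Lambda$ in a fixed order. *Examine* a site $x$ if its current distance to $A$ is exactly $r$. An examined site joins $A$ with probability $\omega/(1+\omega)$, where $\omega=g_x(A\cap\Lambda)^{-1/2}$.

Fix $B\subseteq\Lambda$, and consider the run in which an examined site joins exactly when it belongs to $B$. Let $A_r$ be the set after round $r$. Downward induction on $r$ shows that

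$$
\operatorname{dist}(z,A_r)\le r-1\qquad\text{for all }z\in\bar B. \tag{11}
$$

In particular, the run ends at $\bar B$.

Let $S(B)$ be the sum of $\omega$ over all examinations in this run. By (3), the product of $\omega$ over the added sites is $(\det K_B)^{-1/2}$. The run therefore has probability at least $(\det K_B)^{-1/2}e^{-S(B)}$. Distinct sets give distinct runs, so

$$
\sum_B(\det K_B)^{-1/2}e^{-S(B)}\le1 .
$$

It remains to prove $S(B)\le C(|B|+N^{d-1})$. The proposition then holds for $\varepsilon\le e^{-C}$.

*Grouping the examinations.* Assign each examination of $x$ to a nearest point $y$ of the current set. If $y\notin\Lambda$, then $r=\operatorname{dist}(x,\Lambda^c)$, which happens at most once for each $x$. By Lemma 8 and $H>1$, these examinations contribute at most $CN^{d-1}\sum_rr^{-H}\le CN^{d-1}$.

For $y\in B$, let $r_y$ be the round in which $y$ joins. For $r\le r_y$, put $D=D(y,r)=\operatorname{dist}(y,A_r\setminus y)$, so that $r\le D\le r_y$. At most $Cr^{d-1}$ examinations in round $r$ are assigned to $y$. For each, the second nearest distance $R$ satisfies $D\le r+R\le2R$. Lemma 8 gives $\omega\le Cr^{-1}D^{1-H}$. Since $H\ge d$, these examinations contribute in total at most

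$$
C\sum_{y\in B}\ \sum_{r\le r_y}r^{H-2}D(y,r)^{1-H}. \tag{12}
$$

*Charging.* We claim that each pair $(y,r)$ admits $z\in B$ with

$$
D/2\le r_z\le2D,\qquad\operatorname{dist}(y,z)\le2D .
$$

If $r_y\le2D$, take $z=y$. Otherwise choose $y'\in A_r$ at distance $D$ from $y$. By (11), some $z\in A_{\lceil D/2\rceil}$ is at distance less than $D/2$ from $y'$. Then $0<\operatorname{dist}(y,z)<3D/2<r_y$, so $z$ was absent when $y$ joined. Thus $z\in B$ joined after $y$, and $D/2\le r_z\le\operatorname{dist}(y,z)$. This proves the claim.

Fix $z$ and $r$. The points $y$ for which $(y,r)$ is charged to $z$ lie within $4r_z$ of $z$ and are at mutual distance at least $r_z/2$. There are at most $C$ of them, and none unless $r\le2r_z$. Since $H>1$, (12) is at most

$$
C\sum_{z\in B}r_z^{1-H}\sum_{r\le2r_z}r^{H-2}\le C|B|. \qquad ∎
$$

### A.3 Proof of Proposition 10

We use the multidimensional Szegő theorem (see Tyrtyshnikov, 1996): for continuous $a>0$, we have $|U|^{-1}\log\det T_U(a)\to\int\log a$ as all sides of the box $U$ tend to infinity. For continuous $a\ge0$, applying this to $a+\delta$ and letting $\delta\downarrow0$ gives

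$$
\limsup|U|^{-1}\log\det T_U(a)\le\int\log a. \tag{13}
$$

*Step 1: well-spread zeros bound the variance.* Let $u$ be finitely supported, and fix $x$ and $L\ge1$. In the Fourier inversion formula for $u(z)$, discard $|\xi|>1/L$ and replace $e^{i\xi\cdot(z-x)}$ by its Taylor polynomial of degree $k-1$. This produces a polynomial $P$ of degree less than $k$. For lattice sites within distance $L$ of $x$,

$$
|u(z)-P(z)|\le C\int|\hat u|\min\{1,L|\xi|\}^k\le CL^H\mathcal E(u)^{1/2}, \tag{14}
$$

by Cauchy–Schwarz and $0<H<k$.

Tile $V_j=x+[-M2^j,M2^j)^d$ by $(2M)^d$ cells of side $2^j$. Call $j\ge0$ *full* if every cell meets $\bar B$. By equivalence of norms on polynomials,

$$
\sup_{V_j}|\nabla P|\le C(M2^j)^{-1}\sup_{V_j}|P|,
$$

with $C$ depending only on $d$ and $k$. Fix the integer $M$ so large that fullness implies $\sup_{V_j}|P|\le2\max_{\bar B\cap V_j}|P|$. Applying (14) with $L=M2^j$ to functions vanishing on $\bar B$, and then (2), we find that

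$$
j\text{ full}\quad\Longrightarrow\quad g_z\le C4^{jH}\ \text{ for all }z\in V_j\cap\Lambda. \tag{15}
$$

*Step 2: empty cubes are unlikely.* Let $U\subseteq\Lambda$ be a cube of side $L$. For a fixed constant $C_1$, let $\mathcal A_U$ be the event that $B\cap U=\emptyset$ and $g_z\le C_1L^{2H}$ on $U$. We show that, uniformly in $\Lambda$,

$$
\mathbb P_\varepsilon(\mathcal A_U)\le\exp\big(-f(\varepsilon)L^d+o(L^d)\big). \tag{16}
$$

Fix $B\in\mathcal A_U$ and put $\hat G=(G_B)_U$. Conditioning on all of $\Lambda\setminus U$ shows that $\hat G^{-1}\preceq Q_U$. By Jacobi's identity, for $S\subseteq U$,

$$
\det\hat G_S\le\det\hat G\,\det Q_{U\setminus S}=\det\hat G\,\det Q_U\,\det\big((Q_U)^{-1}\big)_S .
$$

Hence (3) and (5) give

$$
\sum_{S\subseteq U}\frac{\zeta_\varepsilon(B\cup S)}{\zeta_\varepsilon(B)}\ge\frac{Z_U(\varepsilon)}{(\det\hat G\,\det Q_U)^{1/2}}\ge\frac{e^{f(\varepsilon)L^d}}{(\det\hat G\,\det Q_U)^{1/2}}. \tag{17}
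$$

By (13), $\log\det Q_U\le L^d\int\log q+o(L^d)$.

To bound $\det\hat G$, replace $\varphi_z$ by its $k$th backward difference in the first coordinate whenever that difference involves only sites of $U$. This change of variables is triangular with determinant one. By $G_B\preceq K$ and (4), the differences have covariance at most $T_{U'}(a)$. Here $U'$ is a box with $(L-k)L^{d-1}$ sites, and

$$
a(\xi)=|1-e^{i\xi_1}|^{2k}/q(\xi).
$$

This function is continuous because $k>s$, and $\int\log a=-\int\log q$. The other $kL^{d-1}$ variables have variance at most $C_1L^{2H}$. Fischer's inequality and (13) now give

$$
\log\det\hat G\le-L^d\int\log q+o(L^d).
$$

The denominator in (17) is thus at most $e^{o(L^d)}$. Multiply (17) by $\zeta_\varepsilon(B)$ and sum over $B\in\mathcal A_U$. The left side sums to at most one, which proves (16).

*Step 3: summing over scales.* Every sufficiently large $j$ is full, since $\Lambda$ is finite. Let $J$ be the largest index that is not full, with $J=-1$ if there is none. By (15), $g_x\le C4^{JH}$.

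If $J=j\ge0$, some cell $U$ of $V_j$ misses $\bar B$, while $j+1$ is full. By (15), the event $\mathcal A_U$ then occurs for a suitable fixed $C_1$. Therefore

$$
\mathbb P_\varepsilon(J=j)\le(2M)^d\exp\big(-f(\varepsilon)2^{jd}/2\big)
$$

for all $j\ge j_0$, where $j_0$ does not depend on $\Lambda$ or $x$. Summing against $8^{jH}$ completes the proof. ∎
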